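# Comparing Motif-Aware Weisfeiler-Leman Algorithms Is Undecidable, Even Below NC-1-WL

Claude

*Autonomous unpublished manuscript*

## Abstract

Many graph neural networks (GNNs) have expressive power between the 1- and 3-dimensional Weisfeiler-Leman (WL) algorithms, and they are usually compared one pair at a time. We show that no algorithm can carry out such comparisons in general. We study $\mathcal F$-WL, which applies the update rule of the edge-aware algorithm NC-1-WL to the homomorphic occurrences of a finite list $\mathcal F$ of rooted motifs, and runs until convergence. On node-labeled graphs of unrestricted degree, we construct *one fixed list* $\mathcal F$ for which two problems are undecidable: whether adding a given motif makes $\mathcal F$-WL more powerful, and whether $\mathcal F$-WL determines the homomorphism count of a given motif. All motifs are glued from edges and triangles, so every algorithm involved lies between 1-WL and NC-1-WL. It follows that a finitely generated class of labeled graphs of treewidth at most two has an undecidable homomorphism-distinguishing closure. Both problems remain undecidable on unlabeled graphs, with motifs of larger but bounded treewidth.

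## 1 Introduction

Message passing GNNs separate no more graphs than 1-WL does (Xu et al., 2019; Morris et al., 2019). A simple way past this limit is to let each node aggregate over small substructures around it. The NC-1-WL algorithm of Liu et al. (2024) does so for triangles: a node receives the pair of colors on every edge between two of its neighbors. Related models use cycles (Paolino et al., 2024) or arbitrary rooted motifs (Maehara & NT, 2024).

Placing such a model between 1-WL and 3-WL says little about it. Liu et al. (2024, Appendix B.2) single out two questions about this interval as open challenges: exactly what a model gains over 1-WL, and how two models relate. The leading approach to both is to determine the patterns whose homomorphisms a model can count (Zhang et al., 2024). As discussed in Section 5, this has succeeded for many individual models. This work asks **whether expressiveness can be *determined* and *compared* by a general method, at least for models that simply apply the NC-1-WL rule to other motifs**.

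We prove that it cannot. Write $\mathcal F$-WL for the algorithm that aggregates over the homomorphisms from a finite list $\mathcal F$ of rooted motifs until convergence. On node-labeled graphs with no degree bound, we give a single list $\mathcal F$ for which the set of patterns counted by $\mathcal F$-WL is undecidable. It is also undecidable whether $(\mathcal F\cup\{Q\})$-WL is more powerful than $\mathcal F$-WL. This holds although each of these algorithms runs in polynomial time and is at most as powerful as NC-1-WL. A variant with larger motifs, which gives up the NC-1-WL upper bound, covers unlabeled graphs.

The proof uses the feature that separates neighbor communication from motif counting: a node sees the *current colors* inside each occurrence. With this feature, triangle counts that vary within one color class can be forced to obey a linear recursion. Whether they can vary at all then depends on the signs in an infinite series, and those signs encode a Diophantine equation.

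## 2 Preliminaries

We first fix notation. Graphs are finite, simple and undirected, and each node has one label from a finite set $\Sigma$. Graphs are *unlabeled* if $|\Sigma|=1$. Multisets are written $\{\!\{\cdots\}\!\}$, logarithms have base 2, and $0\in\mathbb N$. For a real function $f$ on a finite set $C$, let $\operatorname{osc}_C f=\max_C f-\min_C f$.

**Definition 1** (Motif). A *motif* is a connected graph $F$ with a root node. For a node $v$ of a graph $G$, let $\operatorname{Hom}(F,v)$ be the set of maps $V(F)\to V(G)$ that preserve labels and edges and send the root to $v$. Its size is $\hom(F,v)$, and $\hom(F,G)=\sum_v\hom(F,v)$.

*Gluing* a motif $F'$ to a node $y$ of $F$ identifies the root of $F'$ with $y$, which must have the same label. The result keeps the root of $F$. A *triangle cactus* is a motif obtained from a single node by repeatedly gluing edges and triangles. It has treewidth at most two.

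**Weisfeiler-Leman algorithms**. Starting from the labels, 1-WL repeatedly recolors each node by its own color and the multiset of its neighbors' colors. NC-1-WL also includes the multiset of color pairs on the edges among those neighbors. It lies strictly between 1-WL and 3-WL (Liu et al., 2024). We run each algorithm until its partition stops changing. It *distinguishes* $G$ and $H$ if, on their disjoint union, some final color occurs a different number of times in $G$ and in $H$.

**Definition 2** (Expressiveness). One algorithm is *at least as powerful* as another if it distinguishes every pair that the other distinguishes. An algorithm *counts* a motif $Q$ if $\hom(Q,G)=\hom(Q,H)$ whenever it fails to distinguish $G$ and $H$.

**Diophantine sets**. We use the Davis-Putnam-Robinson-Matiyasevich theorem (Matiyasevich, 1993). For every recursively enumerable $A\subseteq\mathbb N$, there is an integer polynomial $D(z_0,\dots,z_k)$ such that $n\in A$ if and only if $D(n,z)=0$ for some $z\in\mathbb N^k$. A problem is *$\Pi_1$-complete* if it is many-one equivalent to the complement of the halting problem.

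## 3 The $\mathcal F$-WL Algorithm

In this section, we define the algorithms under study and state our results. For a finite list $\mathcal F$ of motifs, $\mathcal F$-WL starts from the labels and iterates

$$
c^{(\ell)}(v)\leftarrow\mathrm{Hash}\Bigl(c^{(\ell-1)}(v),\ \{\!\{c^{(\ell-1)}(u)\mid u\in\mathcal N_v\}\!\},\ \bigl(\{\!\{c^{(\ell-1)}\circ\varphi\mid\varphi\in\operatorname{Hom}(F,v)\}\!\}\bigr)_{F\in\mathcal F}\Bigr),\tag{1}
$$

where $\mathcal N_v$ is the set of neighbors of $v$ and Hash is injective. The empty list gives 1-WL. The list of all rooted labeled triangles gives NC-1-WL.

**Definition 3** (Stable coloring). Let $c$ be a node coloring, and let $\kappa$ assign a color to each node of $F$. Write $\hom_\kappa(F,v)$ for the number of $\varphi\in\operatorname{Hom}(F,v)$ with $c\circ\varphi=\kappa$. The coloring is *$F$-stable* if, for every $\kappa$, this number depends only on $c(v)$. It is *$\mathcal F$-stable* if it refines the labels and is $F$-stable for every single-edge motif $F$ and every $F\in\mathcal F$.

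By induction on $\ell$, every $\mathcal F$-stable coloring refines $c^{(\ell)}$. Thus $\mathcal F$-WL computes the coarsest one. It fails to distinguish $G$ and $H$ exactly when their union has some $\mathcal F$-stable coloring in which every class is split equally between them.

Let $\mathcal C(\mathcal F)$ be the class of motifs obtained from single nodes by repeatedly gluing edges and members of $\mathcal F$. The following facts are standard (compare Maehara & NT, 2024). We include a proof in Appendix A.1.

**Lemma 1.** *(1) Every $\mathcal F$-stable coloring is $F$-stable for all $F\in\mathcal C(\mathcal F)$. (2) If $\mathcal F$ consists of triangle cacti, then $\mathcal F$-WL is at least as powerful as 1-WL and at most as powerful as NC-1-WL. (3) $\mathcal F$-WL fails to distinguish $G$ and $H$ if and only if $\hom(F,G)=\hom(F,H)$ for all $F\in\mathcal C(\mathcal F)$.*

So $\mathcal F$-WL counts everything that can be glued together from its motifs. Our main theorem concerns what else it counts.

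**Theorem 2.** *For every recursively enumerable set $A\subseteq\mathbb N$, there are a finite label set, a finite list $\mathcal F$ of triangle cacti, and a computable sequence $Q_0,Q_1,\dots$ of triangle cacti with the following properties.*

1. *If $n\notin A$, then $\mathcal F$-WL and $(\mathcal F\cup\{Q_n\})$-WL reach the same final partition on every graph, and $\mathcal F$-WL counts $Q_n$.*
2. *If $n\in A$, then for every $\rho\ge1$ there are graphs $G,H$ that $\mathcal F$-WL does not distinguish, with $\hom(Q_n,H)>\rho\hom(Q_n,G)>0$. In particular, $(\mathcal F\cup\{Q_n\})$-WL is strictly more powerful than $\mathcal F$-WL.*

**Theorem 3.** *There are a fixed finite label set and a fixed finite list $\mathcal F$ of triangle cacti for which both of the following problems are $\Pi_1$-complete. The input is a triangle cactus $Q$.*

1. *Does $\mathcal F$-WL count $Q$?*
2. *Is $\mathcal F$-WL at least as powerful as $(\mathcal F\cup\{Q\})$-WL?*

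*For either problem, no computable function of $|V(Q)|$ bounds the size of a smallest counterexample.*

**Theorem 4.** *On unlabeled graphs, both problems are $\Pi_1$-complete for some fixed finite list of motifs, with inputs $Q$ of bounded treewidth.*

The proofs are completed in Appendices A.7 and A.8. By Lemma 1(3), the motifs counted by $\mathcal F$-WL are the connected members of the *homomorphism-distinguishing closure* of $\mathcal C(\mathcal F)$ (Roberson, 2022). Theorem 3 shows that this closure can be undecidable for a finitely generated class of labeled triangle cacti.

**Neural version**. Replace each multiset in Eq. (1) by a sum of multi-layer perceptron (MLP) outputs, and replace Hash by another MLP. This gives a GNN in the style of the NC-GNN of Liu et al. (2024). Its node states are functions of the $\mathcal F$-WL colors. Conversely, only finitely many inputs to each MLP occur on a given pair of graphs, so the MLPs can encode them as one-hot vectors and simulate Eq. (1). Hence our theorems apply to these architectures with sum readout, when depth, width and weights are unrestricted.

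## 4 The Construction

In this section, we define $\mathcal F$ and $Q_n$ and state the lemmas that give Theorem 2.

There is an obstacle to imposing a Diophantine equation directly on motif counts. By Lemma 1(3), an indistinguishable pair stays indistinguishable after taking the categorical product with any graph, and this multiplies all counts by those of that graph. Ratios of counts are unaffected, so we work with their logarithms. We force two such quantities, an *output* $o$ and a *target* $t$, to be linear in an *input* $e$. We then force $o$ to vary strictly more than $t$, unless $t$ is constant. This leaves room for $e$ to vary exactly when $n\in A$.

**A series**. Let $D$ represent $A$. After replacing $D$ by $D^2+z^2$ for a new variable $z$, we may assume that $k\ge1$ and that $D(n,\cdot)$ is not identically zero on $\mathbb N^k$ for any $n$. Put $g=2D^2-1$.

Let $\mu(z_0,\dots,z_k)\in\mathbb Z^d$ list all monomials of degree at most $\deg g$. Increasing $z_i$ by one multiplies $\mu$ by an integer matrix $P_i$. Let $\boldsymbol b=\mu(0)$, and choose $\boldsymbol a\in\mathbb Z^d$ with $\boldsymbol a^T\mu=g$. Fix a rational $\gamma>0$ with $\gamma\sum_{i=1}^k\|P_i\|<1$ in the operator $\infty$-norm. Put $S_i=\gamma P_i$ for $1\le i\le k$, and $S=\sum_{i=1}^kS_i$.

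For a word $\omega=i_1\cdots i_l$ over $\{1,\dots,k\}$, let $S_\omega=S_{i_1}\cdots S_{i_l}$. Define

$$
f_n(\omega)=\boldsymbol a^TP_0^nS_\omega\boldsymbol b,\qquad
\tau_n=\sum_\omega f_n(\omega)=\boldsymbol a^TP_0^n(I-S)^{-1}\boldsymbol b,\qquad
\nu_n=\sum_\omega|f_n(\omega)|.
$$

The sums include the empty word, and they converge absolutely by the choice of $\gamma$.

**Lemma 5.** *If $n\notin A$, then $\nu_n=\tau_n>0$. If $n\in A$, then $\nu_n>|\tau_n|$.*

**States and steps**. We use labels $\mathsf r$, $\mathsf s$, and $\mathsf p_i,\mathsf q_i$ for $i\in\{0,1,\dots,k,\mathrm{avg},\mathrm{end}\}$. A *state* is a node labeled $\mathsf s$. An *$i$-step* from $u$ to $v$ is a walk $u,p,q,v$ with labels $\mathsf s,\mathsf p_i,\mathsf q_i,\mathsf s$. It is *closed* if $u=v$, in which case it is a triangle.

**Coordinates**. States carry scalar coordinates $e,o,t$ and $d$-dimensional blocks $Y,Z,Y_1,\dots,Y_k$. Let $J$ index all these scalars. Nodes labeled $\mathsf p_{\rm avg}$ carry two coordinates $m,m'$.

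Each coordinate $j$ has four private labels $\alpha_j^\pm,\beta_j^\pm$. Let $\Delta_j^\pm$ be the triangle whose root has the label that carries $j$ and whose other nodes have labels $\alpha_j^\pm,\beta_j^\pm$. Put $h_j^\pm(v)=\hom(\Delta_j^\pm,v)$.

A node is *live* if $h_j^+(v)$ and $h_j^-(v)$ are positive for every coordinate it carries. The coordinate vector of a live state is
$$x(v)=\bigl(\log h_j^+(v)\bigr)_{j\in J},$$
and we write $e(v)$, $Y(v)$, and so on for its parts.

For an integer linear form $\lambda=\sum_{j\in J}\lambda_jx_j$, let $M_\lambda$ be a state with $|\lambda_j|$ copies of $\Delta_j^{\operatorname{sign}\lambda_j}$ glued to it for each $j$.

**Equations**. We associate the following equations with an $i$-step from $u$ to $v$:

$$
\begin{aligned}
&1\le i\le k: && Y_i(u)=Y(v);\\
&\text{also for } i=1: && Y(u)=\boldsymbol b\,e(u)+\textstyle\sum_{l=1}^kS_lY_l(u),\quad (I-S)Z(u)=\boldsymbol b\,e(u);\\
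&i=0: && Y(v)=P_0Y(u),\quad Z(v)=P_0Z(u),\quad o(v)=o(u),\quad t(v)=t(u);\\
&i=\mathrm{end}: && o(u)=\boldsymbol a^TY(u),\quad t(u)=\boldsymbol a^TZ(u).
\end{aligned}\tag{2}
$$

After clearing denominators, each scalar equation reads $\lambda(x(u))+\lambda'(x(v))=0$ for integer forms $\lambda,\lambda'$, possibly with $\lambda'=0$.

**The list $\mathcal F$**. It has four groups of motifs, none of which depends on $n$.

- **(M1) Bowties.** For every coordinate $j$, including $m$ and $m'$, glue $\Delta_j^+$ and $\Delta_j^-$ at their roots.
- **(M2) Equation motifs.** For each scalar equation of an $i$-step, take a four-node path labeled $\mathsf s,\mathsf p_i,\mathsf q_i,\mathsf s$. Glue $M_\lambda$ to its first node and $M_{\lambda'}$ to its last. Include this graph twice, rooted at either end of the path.
- **(M3) Averaging motifs.** Take a four-node path $u,p,q,v$ labeled $\mathsf s,\mathsf p_{\rm avg},\mathsf q_{\rm avg},\mathsf s$ and rooted at $u$. Include four versions, with the following triangles glued on:
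  1. $\Delta_m^+$ at $p$;
  2. $\Delta_t^-$ at $u$, $\Delta_m^+$ at $p$, and $\Delta_o^+$ at $v$;
  3. $\Delta_{m'}^+$ at $p$;
  4. $\Delta_{m'}^+$ at $p$ and $\Delta_o^+$ at $v$.
- **(M4) The anchor.** Let $W$ be a root state with one closed $i$-step for each $i\in\{1,\dots,k,\mathrm{avg}\}$, and with the bowties of $m$ and $m'$ glued to its $\mathsf p_{\rm avg}$ node. The motif $R$ has a root labeled $\mathsf r$, joined by an edge to the root of $W$. Include $R$, but not $W$.

**The motifs $Q_n$**. Let $T_n$ be a path made of $n$ consecutive $0$-steps followed by one end-step. It is rooted at its first state, and the bowties of all $j\in J$ are glued to each of its $n+2$ states. We obtain $Q_n$ from $R$ by gluing $T_n$ and one copy of $\Delta_e^+$ to the root of $W$. All motifs above are triangle cacti.

**What stability forces**. Fix an $\mathcal F$-stable coloring of any graph. By (M1), $h_j^+h_j^-$ is constant on each class. So liveness is a property of classes, and on a class of live states

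$$\log\hom(M_\lambda,v)=\lambda(x(v))+\text{const}.\tag{3}$$

**Lemma 6.** *Fix the color sequence of an $i$-step between live states, and a scalar equation for $i$-steps from (2). Then $\lambda(x(u))+\lambda'(x(v))$ has the same value on all steps with this color sequence.*

**Lemma 7.** *Let $C$ be a class of live states. Suppose some node of $C$ has a closed avg-step whose $\mathsf p_{\rm avg}$ node is live. Then $\operatorname{osc}_Ct<\operatorname{osc}_Co$ or $\operatorname{osc}_Ct=0$.*

The two halves of Theorem 2 follow from the next two lemmas.

**Lemma 8.** *If $n\notin A$, then every $\mathcal F$-stable coloring of every graph is $Q_n$-stable.*

**Lemma 9.** *If $n\in A$, then for arbitrarily large integers $N$ there are 3-colorable graphs $G_0,G_1$ that $\mathcal F$-WL does not distinguish, with $\hom(Q_n,G_1)=2^N\hom(Q_n,G_0)>0$.*

Lemmas 5–9 are proved in Appendices A.2–A.6.

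## 5 Related Work

The closest line of work describes expressiveness through homomorphism counts. The WL hierarchy corresponds to patterns of bounded treewidth (Dvořák, 2010; Dell et al., 2018), and it counts no other patterns (Neuen, 2024). Zhang et al. (2024) find the counted patterns of several subgraph and higher-order GNNs. Barceló et al. (2021) use homomorphism counts as initial features and give sufficient conditions for an added pattern to help or to be redundant. Aggregation over rooted homomorphisms, as in Eq. (1), is the principle of deep homomorphism networks (Maehara & NT, 2024), and we claim no novelty for it. Barceló et al. (2025) prove that an edge-based refinement is strictly stronger than NC-1-WL. Theorem 3 shows that results of this kind cannot be extended to an effective criterion for all motif lists.

Several neighboring decision problems have been settled. Kwiecień et al. (2022) show that it is decidable whether *finitely many* global homomorphism counts of relational structures determine another count, and undecidable for sums of counts. Our class $\mathcal C(\mathcal F)$ is infinite but finitely generated, and it involves no sums. Böker et al. (2019) construct a decidable class of bounded treewidth for which indistinguishability of two given graphs is undecidable. For our class, that problem takes polynomial time. Other undecidability results concern inequalities between counts or densities (Hatami & Norine, 2011; arXiv:2612.24918), or the verification of GNNs with given weights (Sälzer & Lange, 2023; Benedikt et al., 2024). We know of no earlier undecidability result for comparing motif-based refinement algorithms.

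Three ingredients of our proof have precedents. Detecting a negative term of a series through its $\ell_1$-norm follows Kiefer (2018), who used this idea for the total variation distance of hidden Markov models. Lemma 6 is an instance of the uniqueness of matrix scaling (Sinkhorn, 1964). Lemma 9 hides triangles by the familiar device of crossing edges between two copies of a graph.

## 6 Conclusions

We have shown that neither the patterns counted by a motif-aware refinement nor the order between two such refinements can be computed in general. On labeled graphs, this happens for a fixed list and entirely between 1-WL and NC-1-WL. Since smallest counterexamples have no computable size bound, testing all graphs up to a computable size cannot settle these comparisons either.

Our proof uses unbounded degrees, iteration until convergence, and motifs with cut nodes. It does not settle the problem when any of these is excluded, or when homomorphism counts serve only as initial features. Appendix B treats initial *subgraph* counts, where a much shorter argument works if the label set and the motifs are unrestricted.

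## A Proofs of Theorems and Lemmas

We often prescribe the colors of only some nodes of a motif. Under a stable coloring the resulting count is still constant on classes, because it is a sum of counts $\hom_\kappa$.

### A.1 Proof of Lemma 1

(1) Suppose a coloring is $F$-stable and $F'$-stable, and let $F''$ arise by gluing $F'$ to the node $y$ of $F$. Then $\hom_\kappa(F'',v)$ equals $\hom_\kappa(F,v)$ times the constant value of $\hom_\kappa(F',\cdot)$ on the class $\kappa(y)$. So the coloring is $F''$-stable, and induction gives the claim.

In particular, all nodes of a class start the same number of walks with any given color sequence.

(2) The lower bound is immediate. By (1), the final NC-1-WL coloring is stable for every triangle cactus. It therefore refines the final $\mathcal F$-WL coloring.

(3) The forward direction follows from (1). For the converse, let $U$ be the real span of the functions $\hom(F,\cdot)$ on the union of $G$ and $H$, for $F\in\mathcal C(\mathcal F)$. It contains the label indicators, and gluing at roots shows that it is closed under products. Hence $U$ is the space of functions that are constant on the classes of some coloring $c$ refining the labels.

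Let $F$ be an edge or a member of $\mathcal F$, and choose $f_y\in U$ for each $y\in V(F)$. By gluing and multilinearity, the function
$$v\mapsto\sum_{\varphi\in\operatorname{Hom}(F,v)}\ \prod_yf_y(\varphi(y))$$
lies in $U$. Taking class indicators for the $f_y$ shows that $c$ is $\mathcal F$-stable. By hypothesis, each function in $U$ has equal sums over $G$ and $H$. So every class is split equally. ∎

### A.2 Proof of Lemma 5

If letter $i$ occurs $z_i$ times in $\omega$, then $f_n(\omega)=\gamma^{|\omega|}g(n,z_1,\dots,z_k)$. At integer points, $g=-1$ where $D$ vanishes and $g\ge1$ elsewhere. If $n\notin A$, all terms are positive. If $n\in A$, both signs occur, since $D(n,\cdot)$ is not identically zero. ∎

### A.3 Proof of Lemma 6

Let $\Omega$ be the set of steps with the given color sequence. Let $C$ and $C'$ be the classes of their first and last nodes, which may coincide. Every node of $C$ starts equally many steps of $\Omega$, and every node of $C'$ ends equally many.

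Put $\phi(u)=\hom(M_\lambda,u)>0$ and $\psi(v)=\hom(M_{\lambda'},v)>0$. Give a step $s$ from $u$ to $v$ the weight $w_s=\phi(u)\psi(v)$, and let $\bar w$ be the mean weight over $\Omega$.

By stability for the equation motif rooted at its first node, the steps starting at $u$ have the same total weight for every $u\in C$. Hence $w_s-\bar w$ sums to zero over the steps starting at any fixed $u$. The other rooting gives the same conclusion for the steps ending at any fixed $v$. Since $\log w_s=\log\phi(u)+\log\psi(v)$, it follows that

$$\sum_{s\in\Omega}(w_s-\bar w)(\log w_s-\log\bar w)=0.$$

Every term is nonnegative and vanishes only if $w_s=\bar w$. Thus all weights are equal, and Eq. (3) gives the claim. ∎

### A.4 Proof of Lemma 7

For $u\in C$, let $\Omega_u$ be the set of steps $u,p,q,v$ with the same color sequence as the given closed step. This set is nonempty. In each of its steps, $p$ is live and $v\in C$.

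Apply stability to the four motifs of (M3), and recall that $h_t^-(u)$ is a constant multiple of $2^{-t(u)}$ on $C$. We obtain constants $\theta,\theta'>0$ such that, for all $u\in C$,

$$
\frac{\sum_{\Omega_u}h_m^+(p)\,2^{o(v)}}{\sum_{\Omega_u}h_m^+(p)}=\theta\,2^{t(u)},\qquad
\frac{\sum_{\Omega_u}h_{m'}^+(p)\,2^{o(v)}}{\sum_{\Omega_u}h_{m'}^+(p)}=\theta'.
$$

Both fractions are averages with strictly positive weights. The first places $t(u)+\log\theta$ in the interval $[\min_Co,\max_Co]$, so $\operatorname{osc}_Ct\le\operatorname{osc}_Co$.

Suppose equality holds. Then some $u_+\in C$ attains the upper end of the interval, so every step of $\Omega_{u_+}$ ends at a maximum of $o$. The second identity gives $\log\theta'=\max_Co$. Some $u_-\in C$ attains the lower end, which likewise gives $\log\theta'=\min_Co$. Thus both oscillations are zero. ∎

### A.5 Proof of Lemma 8

Call a class $C$ *anchored* if it contains a node $u_0$ with $\hom(W,u_0)>0$ and $\hom(T_n,u_0)>0$. Such a class is live. We prove two statements. (1) The coordinate $e$ is constant on every anchored class. (2) This implies $Q_n$-stability.

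(1) For each $i\in\{1,\dots,k\}$, fix a closed $i$-step at $u_0$. Every $u\in C$ starts a step with the same color sequence. Choose one, and call its endpoint $u\cdot i\in C$. Extend this notation to words, from left to right.

By Lemma 6, the first two lines of (2) hold along these steps up to additive constants independent of $u$. So there are vectors $\eta,\eta'$ such that, for all $u\in C$,

$$Y(u)=\boldsymbol b\,e(u)+\sum_{i=1}^kS_iY(u\cdot i)+\eta,\qquad Z(u)=(I-S)^{-1}\boldsymbol b\,e(u)+\eta'.$$

Since $C$ is finite and $\sum_i\|S_i\|<1$, iterating the first identity yields

$$Y(u)=\sum_\omega S_\omega\boldsymbol b\,e(u\cdot\omega)+(I-S)^{-1}\eta.$$

Next fix a homomorphism of $T_n$ at $u_0$. Every $u\in C$ starts a walk with the same color sequence as the image of its path, and all states on this walk are live. Applying Lemma 6 to each step of the walk gives
$$o(u)=\boldsymbol a^TP_0^nY(u)+\text{const},\qquad t(u)=\boldsymbol a^TP_0^nZ(u)+\text{const}.$$
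Therefore, on $C$,

$$o(u)=\sum_\omega f_n(\omega)\,e(u\cdot\omega)+\text{const},\qquad t(u)=\tau_n\,e(u)+\text{const}.$$

As $n\notin A$, Lemma 5 gives

$$\operatorname{osc}_Co\le\nu_n\operatorname{osc}_Ce=\tau_n\operatorname{osc}_Ce=\operatorname{osc}_Ct.$$

The occurrence of $W$ at $u_0$ supplies the hypothesis of Lemma 7, so $\operatorname{osc}_Ct=0$. Since $\tau_n>0$, the coordinate $e$ is constant on $C$.

(2) Fix a color assignment $\kappa$ on $Q_n$, and let $C$ be the class it assigns to the root of $W$. For $v$ in the class assigned to the root of $Q_n$, which we may assume has label $\mathsf r$,

$$\hom_\kappa(Q_n,v)=\sum_{u\in\mathcal N_v\cap C}\hom_\kappa(W,u)\,\hom_\kappa(T_n,u)\,\hom_\kappa(\Delta_e^+,u).$$

If $C$ is not anchored, this vanishes for every $v$. So let $C$ be anchored.

The second factor is constant on $C$ by Lemma 1(1), because $T_n$ is glued from edges and bowties. For the third factor, stability for the bowtie of $e$ makes $\hom_\kappa(\Delta_e^+,u)\,h_e^-(u)$ constant on $C$. Both $h_e^+$ and $h_e^+h_e^-$ are positive constants on $C$, and hence so is $h_e^-$. Thus the third factor is constant too.

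The sum is therefore a constant multiple of $\hom_\kappa(R,v)$, which depends only on the color of $v$ by (M4). ∎

### A.6 Proof of Lemma 9

We construct $G_\delta$ for $\delta\in\{0,1\}$. We first solve the equations numerically and then realize the numbers as triangle counts.

**A finite solution**. By Lemma 5, there is $L\ge1$ with

$$\sum_{|\omega|\le L}|f_n(\omega)|-\sum_{|\omega|>L}|f_n(\omega)|>|\tau_n|.\tag{4}$$

Let $X$ consist of a point $*$ and all pairs $(\pm,\omega)$ with $|\omega|\le L$. For each $i\in\{1,\dots,k\}$, the map $(\pm,\omega)\mapsto(\pm,\omega i)$, defined for $|\omega|<L$, is injective. Extend it to a permutation $u\mapsto u\cdot i$ of $X$ that fixes $*$.

No other point is fixed by all $k$ permutations. Indeed, the pairs with the empty word are moved, and $(\pm,\omega i)$ is the image of a different point under permutation $i$.

Set $e(\pm,\omega)=\pm N\operatorname{sign}f_n(\omega)$ and $e(*)=N\delta$, for a positive integer $N$ chosen below. For $u\in X$, define

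$$
\begin{gathered}
Y(u)=\sum_\omega S_\omega\boldsymbol b\,e(u\cdot\omega),\qquad Y_i(u)=Y(u\cdot i),\qquad Z(u)=(I-S)^{-1}\boldsymbol b\,e(u),\\
o(u)=\boldsymbol a^TP_0^nY(u),\qquad t(u)=\tau_n\,e(u).
\end{gathered}
$$

Here $Y$ is the unique solution of the finite rational linear system $Y(u)=\boldsymbol b\,e(u)+\sum_iS_iY(u\cdot i)$. So all these values are rational multiples of $N$. Choose $N$ to make them integers for both values of $\delta$. There are arbitrarily large such choices.

Let $u_+,u_-$ be the two pairs with the empty word. By (4), $o(u_+)>N|\tau_n|$ and $o(u_-)<-N|\tau_n|$. Hence $1$ and every $2^{t(u)}$ lie strictly between $2^{o(u_-)}$ and $2^{o(u_+)}$. For each $u$, we can therefore choose strictly positive rational probability vectors $m(u,\cdot)$ and $m'(u,\cdot)$ on $X$ with

$$\sum_vm(u,v)\,2^{o(v)}=2^{t(u)},\qquad\sum_vm'(u,v)\,2^{o(v)}=1.\tag{5}$$

To do so, give every point a sufficiently small rational mass and divide the rest between $u_+$ and $u_-$.

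**The skeleton**. Make each point of $X$ a state, and join all of them to one node labeled $\mathsf r$. Add the following steps, each with two new inner nodes:

- an $i$-step from $u$ to $u\cdot i$, for all $u\in X$ and $1\le i\le k$;
- an avg-step from $u$ to $v$, for all $(u,v)\in X^2$, including $u=v$;
- for each $u=u^0\in X$, a chain of $n$ $0$-steps through new states $u^1,\dots,u^n$, followed by an end-step to a new state $u^{n+1}$.

For $1\le l\le n$, give $u^l$ the values $P_0^lY(u)$, $P_0^lZ(u)$, $o(u)$, $t(u)$ in the coordinates $Y,Z,o,t$. Set all remaining coordinates of the new states to zero. Write $\tilde x(v)$ for the integer vector now assigned to a state $v$. These vectors satisfy (2) exactly on every step.

The *type* of a state is its level $l$, with $X$ at level $0$. The type of an inner node is its label together with the level at which its step starts. The $\mathsf r$ node has its own type. The skeleton does not depend on $\delta$, and nodes of equal type have equally many neighbors of each type.

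**The triangles**. Put $\xi_j(v)=2^{\tilde x_j(v)}$ for each state $v$. At the $\mathsf p_{\rm avg}$ node of the step from $u$ to $v$, put $\xi_m=m(u,v)$ and $\xi_{m'}=m'(u,v)$. Choose a positive integer $K$ such that all numbers $K\xi_j^{\pm1}$ are integers for both values of $\delta$. Let $\Lambda$ be the largest of these integers.

Take two copies of the skeleton. Consider a skeleton node $v$, a coordinate $j$ that it carries, and a sign. To each copy of $v$, attach $\Lambda$ new neighbors labeled $\alpha_j^\pm$ and $\Lambda$ new neighbors labeled $\beta_j^\pm$. Join the $l$-th $\alpha$-neighbor to the $l$-th $\beta$-neighbor of the *same* copy if $l\le K\xi_j(v)^{\pm1}$, and of the *other* copy otherwise.

Doing this for all choices defines $G_\delta$. At both copies of $v$,

$$h_j^\pm(v)=K\,\xi_j(v)^{\pm1}.\tag{6}$$

The type of a new node is its label together with the type of $v$.

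The graph is 3-colorable. Give color 1 to states, color 2 to the $\mathsf r$ and $\mathsf p_i$ nodes, and color 3 to the $\mathsf q_i$ nodes. The $\alpha$- and $\beta$-neighbors of $v$ take the two colors not used by $v$.

**Stability**. Color the union of $G_0$ and $G_1$ by type. This coloring refines the labels, is stable for edges, and splits every class equally between the two graphs.

We check the four groups of motifs. In any homomorphism, the types of the $\alpha$- and $\beta$-nodes are determined by the type of the node to which their triangle is glued. So it suffices to prescribe types on the remaining nodes and use (6).

- (M1) Each bowtie has count $K^2$ at every node with its root label.
- (M2) For $i\ne\mathrm{avg}$, at most one $i$-step starts at a given state, and at most one ends there. The type of the state determines whether each exists and what its types are. The step contributes
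$$K^{\|\lambda\|_1+\|\lambda'\|_1}\,2^{\lambda(\tilde x(u))+\lambda'(\tilde x(v))}=K^{\|\lambda\|_1+\|\lambda'\|_1}.$$
- (M3) All avg-steps have the same type sequence. By (5), the four counts are $K,K^3,K,K^2$ at every state of level $0$. They vanish elsewhere.
- (M4) Only the copies of $*$ have closed $i$-steps for all $1\le i\le k$, and each has exactly one closed avg-step. Hence $R$ has count $K^4$ at every $\mathsf r$ node, with a single type assignment.

The coloring is thus $\mathcal F$-stable, so $\mathcal F$-WL does not distinguish $G_0$ and $G_1$.

**The count of $Q_n$**. The root of $W$ must map to one of the two copies of $*$. There the factors for $W$, $T_n$ and $\Delta_e^+$ give

$$\hom(Q_n,G_\delta)=2\cdot K^4\cdot K^{2|J|(n+2)}\cdot K\,2^{N\delta}.$$

The ratio of the two counts is $2^N$. ∎

### A.7 Proofs of Theorems 2 and 3

If $n\notin A$, Lemma 8 shows that $\mathcal F$ and $\mathcal F\cup\{Q_n\}$ have the same stable colorings, and hence the same coarsest one. Moreover, $\hom(Q_n,\cdot)$ is constant on its classes, so $\mathcal F$-WL counts $Q_n$.

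If $n\in A$, Lemma 9 supplies the required pairs. By Lemma 1(3), $(\mathcal F\cup\{Q_n\})$-WL distinguishes them. This proves Theorem 2.

For Theorem 3, let $A$ be the halting set. Then $n\mapsto Q_n$ reduces its complement to both problems. Both lie in $\Pi_1$, because one can enumerate pairs of graphs and test each for being a counterexample. A computable size bound would make this search finite and so decide the problem. ∎

### A.8 Proof of Theorem 4

Take $\Sigma$, $\mathcal F$ and $Q_n$ for the halting set. We replace labels by gadgets.

There are connected graphs of arbitrarily large girth and chromatic number (Erdős, 1959). Choose such graphs $B_\sigma$, for $\sigma\in\Sigma$, in turn, so that both parameters exceed 3 and the orders of all earlier choices. No $B_\sigma$ maps homomorphically to another. The chromatic number excludes maps to earlier graphs, and a short odd cycle excludes maps to later ones.

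Let $B_\sigma^+$ be $B_\sigma$ with a new root joined to all its nodes. For a labeled graph or motif $F$, obtain $\hat F$ by erasing the labels and gluing $B_\sigma^+$ to each node that had label $\sigma$. Put
$$\hat{\mathcal F}=\{\hat F:F\in\mathcal F\}\cup\{B_\sigma^+:\sigma\in\Sigma\}.$$

For an unlabeled graph $G$, define a labeled graph $G^\circ$. Its nodes are the pairs $(v,\sigma)$ with $\hom(B_\sigma^+,v)>0$, labeled by $\sigma$. Two pairs are adjacent when their first entries are. Let $c$ be a coloring of $G$ that is stable for edges and for all $B_\sigma^+$, and put $c^\circ(v,\sigma)=(c(v),\sigma)$. Then $c^\circ$ is stable for edges. We claim that, for every labeled motif $F$,

$$c\text{ is }\hat F\text{-stable}\iff c^\circ\text{ is }F\text{-stable}.\tag{7}$$

To see this, prescribe $c$-colors on the nodes of $F$. If the gadget of some node has count zero on its prescribed class, there are no occurrences on either side. Otherwise, each colored count of $\hat F$ is the corresponding colored count of $F$ in $G^\circ$, times a product of colored gadget counts. This product depends only on the color assignment, and it is positive for some choice of colors on the gadgets. This proves (7).

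If $n\notin A$, then (7) and Lemma 8 show that every $\hat{\mathcal F}$-stable coloring is $\hat Q_n$-stable. Both problems therefore have a positive answer for $\hat Q_n$.

If $n\in A$, let $G$ be the union of $\hat G_0$ and $\hat G_1$, with $G_0,G_1$ from Appendix A.6. Color the original nodes by type. Color each gadget node by its position in the gadget and the type of the gadget's root. This coloring is stable for edges and splits all classes equally.

A homomorphism of $B_\sigma^+$ at $v$ maps the connected nonbipartite graph $B_\sigma$ into the neighborhood of $v$. The neighborhood of a gadget node is a star. The neighborhood of an original node is the disjoint union of its own gadget and a bipartite graph, since $G_\delta$ is 3-colorable. So such homomorphisms exist exactly at the original nodes labeled $\sigma$, and they stay in that node's gadget.

Hence the coloring is stable for all $B_\sigma^+$, and $G^\circ$ is the union of $G_0$ and $G_1$ colored by type. By (7), the coloring is $\hat{\mathcal F}$-stable. Also, $\hom(\hat Q_n,\hat G_\delta)$ equals $\hom(Q_n,G_\delta)$ times a positive constant independent of $\delta$. Both problems therefore have a negative answer.

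The blocks of all the motifs $\hat Q_n$ come from a fixed finite set, so their treewidth is bounded. Membership in $\Pi_1$ follows as before. ∎

## B Comparison with Subgraph Counting

Subgraph counts can also be supplied to 1-WL as initial features (Bouritsas et al., 2022). They can express that two nodes differ, so the product obstacle of Section 4 does not arise. Let $\operatorname{sub}(F,v)$ count the injective members of $\operatorname{Hom}(F,v)$.

**Proposition 10.** *Given a finite label set, a finite list $\mathcal S$ of motifs and a motif $T$, it is undecidable whether adding the feature $\operatorname{sub}(T,\cdot)$ increases the power of 1-WL initialized with the labels and the features $\operatorname{sub}(F,\cdot)$, $F\in\mathcal S$.*

*Proof.* No algorithm decides whether a finitely presented group $\Gamma$ has a proper subgroup of finite index (Bridson & Wilton, 2015, Theorem A). Build a finite connected simplicial 2-complex with fundamental group $\Gamma$. Subdivide it barycentrically, so that every triangle of its underlying graph $T$ is a face. Give the nodes of $T$ distinct labels and choose a root.

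Let $\mathcal S$ contain all rooted triangles. Add all motifs on at most $2|V(T)|+1$ nodes that contain $T$, with the same root, as a proper subgraph.

Suppose $\Gamma$ has a subgroup of finite index $l>1$. Let $H$ be the graph of the corresponding connected $l$-sheeted cover. It contains no copy of $T$, since by degrees such a copy would be a whole component. Coloring $H$ and $l$ disjoint copies of $T$ by labels is stable for edges and determines all features from $\mathcal S$. So these two graphs are distinguished only after adding the feature for $T$.

Suppose there is no such subgroup. Let $v,v'$ have the same final color, with $\operatorname{sub}(T,v)>0$. There are two cases.

If a copy of $T$ at $v$ is not the whole component, extend it by one edge to a motif $E\in\mathcal S$ with $\operatorname{sub}(E,v)>0$. Grouping pairs of embeddings by their overlap writes $\operatorname{sub}(E,\cdot)\operatorname{sub}(T,\cdot)$ as a sum of features from $\mathcal S$. Division gives $\operatorname{sub}(T,v')=\operatorname{sub}(T,v)$.

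Otherwise the component of $v$ is $T$. The component of $v'$ is then a finite connected cover of $T$ in which every triangle lifts to triangles. It extends to a cover of the complex, so it has one sheet, and the counts again agree.

Thus the new feature is constant on the final classes and adds no power. ∎

This argument varies the whole list and the label set, and its motifs have unbounded treewidth. Theorem 3 fixes both the list and the labels, uses only homomorphisms, and stays below NC-1-WL.
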